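# Occam's Razor Remembers the True Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian obtained Jeffreys prior from a principle of translation invariance, which gives equal measure to relative entropy balls of equal radius. We ask whether one prior can obey this principle at every radius, or equivalently whether the razor of a model can be the same for all true distributions in the model. On a finite alphabet nearly the opposite is true. For every model, and every prior satisfying a mild condition at the boundary of the simplex, the razor as a function of sample size determines a true distribution in the model up to finitely many possibilities. The same holds for the redundancy of any universal code. The reason is arithmetic: with Rényi divergence of order $\alpha\in(0,1)$ in place of relative entropy, the theorem holds if and only if $\alpha$ is irrational. It also fails on a countable alphabet. The main step shows that entropy plus a polynomial has finitely many local extrema on any semialgebraic set. It follows that every least favourable prior of a semialgebraic model is finitely supported, in any dimension.

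## 1 Introduction

Laplace founded the theory of chance on the reduction of events to "cases equally possible." For a continuous family of distributions it is not clear what these cases should be. Balasubramanian [1] proposed that they are the *volumes of indistinguishability*, the sets of distributions that a sample of given size cannot tell from a central one. He required such volumes to have equal measure wherever they are centred, built a discrete measure at each resolution, and found Jeffreys prior $w$ in the limit. This prior enters his index of simplicity and accuracy, the *razor*

$$R_N(t)=\int e^{-ND(t\|q)}\,w(dq). \tag{1}$$

Here $t$ is the true distribution, $N$ is the sample size and $D$ is relative entropy.

This paper asks how much of the invariance survives the limit. If $t$ is an interior point of a smooth model, the terms of order $\ln N$ and $1$ in $\ln R_N(t)$ do not depend on $t$. Can a model be shaped so that the whole razor is independent of $t$? More generally, how many true distributions can have the same razor?

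Section 2 makes the question precise. Section 3 shows that, on a finite alphabet, the distributions with a given razor solve a maximum entropy problem under polynomial constraints. Section 4 proves that every such problem has finitely many solutions, using the differential algebra behind Ax's theorem on the exponential function [2]. Section 5 concludes that the razor identifies the truth up to a finite ambiguity, and shows how this depends on the divergence and on the alphabet. Section 6 draws consequences for Bayesian inference, universal coding and least favourable priors, and discusses the closest earlier work. That work concerns one-parameter exponential families [3] and uniformly distributed measures in Euclidean space [4].

## 2 What is Impartiality?

Let $\Delta$ be the closed simplex of distributions on $n$ letters. A *prior* is a Borel probability measure $w$ on $\Delta$, and its *model* $A$ is its closed support. We make no assumption about the dimension or smoothness of $A$. The volumes of indistinguishability of [1] are the balls

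$$B(t,r)=\{q: D(t\|q)\le r\},$$

where $r$ is fixed by the sample size and the tolerated error probabilities. Call $w$ *impartial* if, for every $r\ge0$, the mass $w(B(t,r))$ is the same for all $t\in A$.

With continuous outcomes, symmetry produces impartial priors. The rotations of a density on the circle, with the uniform prior, are an example. A finite alphabet has no continuous group of permutations, but this does not settle the matter. Impartiality constrains only the masses of balls, and the model may be bent freely. Section 5 gives models that are impartial with no continuous symmetry acting on their outcomes.

The masses of balls and the razor carry the same information.

**Lemma 2.1.** *For $t,t'\in\Delta$ the following are equivalent:*

*(a) $w(B(t,r))=w(B(t',r))$ for all $r\geq 0$;*

*(b) $R_N(t)=R_N(t')$ for all positive integers $N$;*

*(c) $R_N(t)=R_N(t')$ for a set of positive integers with $\sum 1/N=\infty$.*

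**Proof:** Statement (a) says that the $[0,1]$-valued variables $e^{-D(t\|q)}$ and $e^{-D(t'\|q)}$ have the same law under $w$. The razors are their moments, so (a) implies (b), which implies (c). Under (c), Müntz's theorem says that $1$ and the powers $x^N$ in question span a dense subspace of $C[0,1]$. Hence the laws agree. $\Box$

We write $t\sim t'$ when these conditions hold. Call a prior *tame* if, for some $\epsilon>0$,

$$\int q_i^{-\epsilon}\,w(dq)<\infty\qquad(i=1,\dots,n).$$

Every prior on a compact family of strictly positive distributions is tame. So is every Dirichlet prior, including Jeffreys prior on the whole simplex.

## 3 The Level Sets of The Razor

### 3.1 Construction From Moments

Let $w$ be tame and put

$$m_i=-\int\ln q_i\,w(dq),\qquad Z_i(q)=-\ln q_i-m_i.$$

With the convention $0\ln0=0$ we have

$$D(t\|q)=\Psi(t)+t\cdot Z(q),\qquad \Psi(t)=\sum_i t_i\ln t_i+t\cdot m. \tag{2}$$

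The mean of $D(t\|q)$ under $w$ is $\Psi(t)$. Its central moments $M_k(t)=\int(t\cdot Z)^k\,dw$ are polynomials in $t$. Define

$$S_t=\{t'\in\Delta: M_k(t')=M_k(t)\text{ for all }k\}.$$

By Hilbert's basis theorem in the variables $(t,t')$, finitely many of these equations imply the rest.

**Lemma 3.1.** *We have $t'\sim t$ if and only if $t'\in S_t$ and $\Psi(t')=\Psi(t)$. If $t\in A$, the class of $t$ is exactly the set of global minima of $\Psi$ on $S_t$.*

**Proof:** By tameness, $t\cdot Z$ has a finite moment generating function near zero, so its moments determine its law. Thus $t'\in S_t$ means that $t'\cdot Z$ and $t\cdot Z$ have the same law. The first claim follows from (2).

Now let $t\in A$. Since $D(t\|q)\to0$ as $q\to t$, the essential infimum of $D(t\|q)$ is zero. That of $t\cdot Z$ is therefore $-\Psi(t)$. For $t'\in S_t$ we obtain

$$0\le\operatorname*{ess\,inf}_q D(t'\|q)=\Psi(t')-\Psi(t),$$

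which gives the second claim. $\Box$

### 3.2 An Obstacle

The function $\Psi$ is strictly convex, but $S_t$ need not be convex. A strictly convex function can have a continuum of minima on an algebraic set, as $|y|^2$ does on a sphere. Nor can we appeal to general position, because the prior may have been designed to make $S_t$ touch a level surface of $\Psi$ along a curve. We must show that entropy never permits such contact.

## 4 Entropy on Algebraic Sets

A set is *semialgebraic* if it is a finite union of sets of the form

$$\{f_1=\dots=f_a=0,\ g_1>0,\dots,g_b>0\} \tag{3}$$

with real polynomials $f_j$ and $g_j$. We study the local extrema, strict or not, of

$$\Phi(y)=\sum_{i=1}^n\phi(y_i)+P(y),\qquad y\in[0,\infty)^n. \tag{4}$$

Here $P$ is a real polynomial, and $\phi(y)$ is either $y\ln y$ or $y^p$ with $p>0$ irrational.

### 4.1 Two Tools

The first tool is o-minimality. Call a set *definable* if it is first-order definable over the real field using the exponential function and analytic functions restricted to compact boxes. We use two facts, due to Wilkie [5] and van den Dries and Miller [6].

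* Every definable set is a finite union of connected definable analytic submanifolds.
* In a definable family of sets, the finite members have bounded cardinality.

In particular, an infinite definable set contains a nonconstant analytic arc.

The second tool is differential algebra. Fix an open interval $I$, and let $F$ be the field of quotients of complex-valued analytic functions on $I$. A prime denotes the derivative in $s\in I$. Let $\Omega$ be the $F$-vector space of Kähler differentials of $F$ over $\mathbb C$. It is generated by symbols $\delta f$, for $f\in F$, subject only to $\mathbb C$-linearity and the product rule. Thus $\delta$ obeys the chain rule for polynomials, but not in general for logarithms.

We use two standard facts from Ax [2] and Rosenlicht [7].

* There is a $\mathbb C$-linear map $L:\Omega\to\Omega$ with $L(f\,\delta g)=f'\,\delta g+f\,\delta(g')$.
* Let $\gamma_1,\dots,\gamma_k\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_j\gamma_j\,\delta v_j/v_j=\delta v$ with $v\in F$ and $v_j\in F\setminus\{0\}$, then every $v_j$ is constant [7, Proposition 4].

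For a real analytic function $u$ on $I$, put

$$\lambda(u)=e^{-u}\,\delta(e^u).$$

The map $\lambda$ is additive, hence $\mathbb Q$-linear, and it vanishes on constants. Direct calculation gives

$$L\lambda(u)=\delta(u'). \tag{5}$$

The next lemma is the mechanism of Ax's proof.

**Lemma 4.1.** *(a) Elements of $\ker L$ that are linearly independent over $\mathbb C$ are linearly independent over $F$.*

*(b) If $\omega_i\in\ker L$ and $\sum_i f_i\omega_i=0$ with $f_i$ analytic, then $\sum_i f_i(s)\,\omega_i=0$ for each fixed $s\in I$.*

*(c) Let $x_1,\dots,x_l$ be real analytic and linearly independent over $\mathbb Q$ modulo constants. If $\sum_j c_j\lambda(x_j)=\delta v$ with $c_j\in\mathbb C$, then all $c_j$ are zero.*

**Proof:** For (a), take a shortest relation over $F$ and scale one coefficient to $1$. Applying $L$ gives a shorter relation, which must be trivial. So the original coefficients are constants, a contradiction.

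For (b), expand the $\omega_i$ in a basis of their complex span and use (a).

For (c), write $c_j=\sum_k r_{jk}\gamma_k$, with $r_{jk}$ rational and the $\gamma_k$ independent over $\mathbb Q$. Then $\sum_k\gamma_k\lambda(\sum_j r_{jk}x_j)=\delta v$. Hence each $\sum_j r_{jk}x_j$ is constant, and all $r_{jk}$ vanish. $\Box$

### 4.2 How To Rule Out a Curve of Extrema

We first turn a curve of extrema into a relation in $\Omega$.

**Lemma 4.2.** *Let $S\subset(0,\infty)^n$ have the form (3). Let $y(s)$, $s\in I$, be a nonconstant analytic arc of local extrema of $\Phi$ on $S$. Then*

$$\sum_i\big[\,\delta(\phi(y_i))-\dot\phi(y_i)\,\delta y_i\,\big]=0, \tag{6}$$

*where $\dot\phi$ is the derivative of $\phi$.*

**Proof:** Order the coordinates so that $\bar y=(y_1,\dots,y_r)$ is a transcendence basis of $\mathbb R(y_1,\dots,y_n)$ over $\mathbb R$. For $i>r$, choose a nonzero real polynomial $H_i$ with $H_i(\bar y,y_i)=0$, of least degree in its last variable. By minimality, $\partial_{r+1}H_i(\bar y,y_i)$ is not identically zero on $I$. Choose $s_1$ at which none of these derivatives vanishes.

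The implicit function theorem gives a ball $U\subset\mathbb R^r$ around $\bar y(s_1)$ and an analytic map

$$\varphi(x)=(x,\varphi_{r+1}(x),\dots,\varphi_n(x)),\qquad x\in U,$$

whose components are algebraic functions. It satisfies $y(s)=\varphi(\bar y(s))$ for $s$ near $s_1$.

We claim that $\varphi(U)\subset S$ if $U$ is small. The inequalities in (3) hold by continuity. Let $f$ be one of the polynomials that vanish on $S$, and suppose that $g=f\circ\varphi$ is not identically zero. Being algebraic and analytic on a ball, $g$ satisfies an equation $\sum_k b_k(x)g^k=0$ with polynomial coefficients and $b_0\ne0$. Since $g(\bar y(s))=0$ near $s_1$, we get $b_0(\bar y)=0$. This contradicts algebraic independence and proves the claim.

It follows that $\bar y(s)$ is a critical point of $\Phi\circ\varphi$ for $s$ near $s_1$. Put $C_{ij}=-\partial_jH_i/\partial_{r+1}H_i\in F$ for $i>r$, and let the first $r$ rows of $C$ form the identity matrix. Near $s_1$, the matrix $C$ is the Jacobian of $\varphi$ along the arc. Hence

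$$\sum_i\partial_i\Phi(y)\,C_{ij}=0$$

near $s_1$, and so in $F$. Applying $\delta$ to $H_i(\bar y,y_i)=0$ gives $\delta y_i=\sum_jC_{ij}\,\delta y_j$. Therefore

$$\sum_i\dot\phi(y_i)\,\delta y_i+\delta(P(y))=0. \tag{7}$$

Finally, $\Phi(y(s))$ has a local extremum at every $s$, so it is constant. Thus $\sum_i\delta(\phi(y_i))+\delta(P(y))=0$. Subtracting (7) gives (6). $\Box$

Neither the constraints nor the polynomial $P$ appear in (6). It remains to show that no nonconstant positive arc satisfies it.

**Theorem 4.1.** *The function (4) has only finitely many local extrema on any semialgebraic set $S\subset[0,\infty)^n$.*

**Proof:** The set of local extrema is definable. Suppose it is infinite. Split $S$ into finitely many pieces of the form (3), on each of which every coordinate is either zero or positive. Some piece contains a nonconstant analytic arc of local extrema. After the zero coordinates are discarded, Lemma 4.2 applies. Write $u_i=\ln y_i$. There are three cases.

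*Case 1: $\phi(y)=y\ln y$.* Equation (6) reads

$$\sum_i y_i\,[\delta u_i-\lambda(u_i)]=0.$$

The brackets lie in $\ker L$ by (5). By Lemma 4.1(b), for each fixed $s$,

$$\sum_i y_i(s)\,\lambda(u_i)=\delta\Big(\sum_i y_i(s)\,u_i\Big).$$

Choose a basis $x=(x_1,\dots,x_l)$ of the rational span of the $u_i$ modulo constants. Then $u=ax+\text{const}$, where $a$ is a rational $n\times l$ matrix of rank $l$. Lemma 4.1(c) gives $a^{\mathsf T}y(s)=0$ for every $s$. Differentiating in $s$, we find

$$a^{\mathsf T}\operatorname{diag}(y)\,a\,x'=0. \tag{8}$$

The matrix in (8) is positive definite. So $x'=0$ and the arc is constant, a contradiction.

*Preparation for $\phi(y)=y^p$.* Put $z_i=y_i^p=e^{pu_i}$. Equation (6) reads

$$\sum_i z_i\,[\lambda(pu_i)-p\lambda(u_i)]=0,$$

and again the brackets lie in $\ker L$.

Now let $x_1,\dots,x_l$ be a basis of the span of the $u_i$ over the field $\mathbb Q(p)$, modulo constants. After rescaling the basis we have $u=a(p)x+\text{const}$, where $a(T)$ has entries in $\mathbb Q[T]$ and $a(p)$ has rank $l$.

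For $f=\sum_k f_kT^k\in\mathbb C[T]$ define

$$\Lambda_j(f)=\sum_k f_k\,\lambda(p^kx_j).$$

If $f$ has rational coefficients, then $\Lambda_j(f)=\lambda(f(p)x_j)$. Lemma 4.1(b) therefore gives, for each fixed $s$,

$$\sum_j\Lambda_j\Big((T-p)\sum_i z_i(s)\,a_{ij}(T)\Big)=0. \tag{9}$$

*Case 2: $p$ is transcendental.* The functions $p^kx_j$ are independent over $\mathbb Q$ modulo constants. By Lemma 4.1(c), each polynomial in (9) is zero. Cancelling $T-p$ and then setting $T=p$ gives $a(p)^{\mathsf T}z(s)=0$. Differentiating in $s$ gives a contradiction as in (8).

*Case 3: $p$ is algebraic, with minimal polynomial $\mu$ of degree $e\geq2$.* Each $\Lambda_j$ vanishes on multiples of $\mu$. The functions $p^kx_j$ with $k<e$ are independent over $\mathbb Q$ modulo constants. So, by Lemma 4.1(c), the map

$$(f_1,\dots,f_l)\mapsto\sum_j\Lambda_j(f_j)$$

is injective on $(\mathbb C[T]/(\mu))^l$. Each polynomial in (9) is thus divisible by $\mu$, and

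$$a(\rho)^{\mathsf T}z=0\quad\text{for every root }\rho\ne p\text{ of }\mu. \tag{10}$$

The roots of $\mu$ are distinct and nonzero. For each root $\rho$, let $e_\rho$ be a polynomial equal to $1$ at $\rho$ and $0$ at the other roots, and set $\xi_{\rho j}=\Lambda_j(e_\rho)$. These forms are independent over $\mathbb C$, and

$$\Lambda_j(f)=\sum_\rho f(\rho)\,\xi_{\rho j}.$$

By (5), $L\Lambda_j(f)=f(p)\,\delta(x_j')$. So the $\xi_{\rho j}$ with $\rho\ne p$ lie in $\ker L$, and by Lemma 4.1(a) they are independent over $F$. We also have

$$\delta z_i=z_i\lambda(pu_i)=z_i\sum_{\rho,j}\rho\,a_{ij}(\rho)\,\xi_{\rho j}. \tag{11}$$

Fix a root $\sigma\ne p$. Its complex conjugate is also a root other than $p$, so (10) gives $a(\sigma)^*z=0$, where the star denotes conjugate transpose. Define the $l\times l$ matrices

$$G_\rho=a(\sigma)^*\operatorname{diag}(z)\,a(\rho).$$

Applying $d/ds$ and $\delta$ in turn to $a(\sigma)^*z=0$, and using (11), we obtain

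$$G_p\,x'=0,\qquad \sum_\rho\rho\,G_\rho\,\xi_\rho=0.$$

Since $x'\ne0$, the first equation makes $G_p$ singular over $F$. Choose a nonzero row vector $b$ with $bG_p=0$. Multiplying the second equation by $b$ leaves a relation among the independent forms $\xi_{\rho j}$ with $\rho\ne p$. Hence $bG_\sigma=0$.

But $a(\sigma)$ has rank $l$, because it is the image of $a(p)$ under a field embedding. So $G_\sigma$ is positive definite at every $s$, and is invertible over $F$. This contradiction completes the proof. $\Box$

## 5 Rigidity of The Razor

### 5.1 Finitely Many Truths Share a Razor

We can now answer the question of the introduction.

**Theorem 5.1.** *Let $w$ be a tame prior on an alphabet of $n$ letters, with model $A$.*

*(a) There is a finite $M$ such that, for every $t\in A$, at most $M$ distributions $t'\in\Delta$ satisfy $t'\sim t$.*

*(b) Let $K$ be a compact set of strictly positive distributions. There are $2n-1$ sample sizes, which may be chosen arbitrarily large, such that any two members of $K$ whose razors agree at these sizes are equivalent.*

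**Proof:** By Lemma 3.1, the class of $t\in A$ is the set of minima of $\Psi$ on the semialgebraic set $S_t$. It is finite by Theorem 4.1. Lemma 3.1 also shows that the relation $\sim$ is definable, so its finite classes have bounded size. This proves (a).

For (b) we use a dimension count in the manner of Sontag [8]. Enlarge $K$ to a compact polytope in the open simplex. Each $R_N$ is analytic on the open simplex, since $\int\prod_i q_i^{Nt_i}\,w(dq)$ is holomorphic for $\operatorname{Re}t_i>0$. So its restriction to $K$ is definable.

Let $W_0$ be the set of inequivalent pairs in $K\times K$. It has dimension at most $2n-2$. Given $W_j$, split it into finitely many connected analytic manifolds and choose one pair in each. By Lemma 2.1, the sample sizes at which some chosen pair has equal razors have a convergent sum of reciprocals. Choose $N_{j+1}$ outside this set, as large as desired.

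Let $W_{j+1}$ be the zero set of $R_{N_{j+1}}(t)-R_{N_{j+1}}(t')$ in $W_j$. This analytic function vanishes identically on none of the manifolds, so the dimension drops. Hence $W_{2n-1}$ is empty. $\Box$

**Corollary 5.1.** *A tame impartial prior on a finite alphabet is uniform on a finite set. If a tame prior has an infinite model, the sample sizes at which its razor is constant on the model satisfy $\sum1/N<\infty$.*

**Proof:** An impartial prior has its model inside one class, so the model is finite. Taking $r=0$ shows that its points have equal mass. An infinite model contains two inequivalent points, and Lemma 2.1 applies to them. $\Box$

The hypothesis $t\in A$ in Theorem 5.1(a) is needed. If $A$ is a single positive distribution $q$ and $n\geq3$, the razor is constant on each surface $D(t\|q)=r$.

### 5.2 Other Measures of Distinguishability

Balasubramanian notes that the Chernoff bound could replace Stein's lemma in his derivation. This suggests considering the Rényi divergences

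$$D_\alpha(t\|q)=\frac1{\alpha-1}\ln\sum_i t_i^\alpha q_i^{1-\alpha},\qquad0<\alpha<1.$$

Each induces a multiple of the Fisher metric, and so each leads to Jeffreys prior at small radii. Let $R_N^\alpha$ be the razor (1) with $D_\alpha$ in place of $D$. Such integrals appear in the work of Haussler and Opper [9].

**Theorem 5.2.** *(a) Let $\alpha$ be irrational. For every prior on a finite alphabet and every $t$ in its model, only finitely many $t'$ satisfy $R^\alpha_N(t')=R^\alpha_N(t)$ for all $N$.*

*(b) Let $\alpha=j/k$ be rational. On every alphabet of $n>k$ letters there is a closed analytic curve of positive distributions on which every $R_N^\alpha$, formed with Jeffreys prior, is constant.*

**Proof:** (a) Take powers of vectors componentwise. Let $S$ be the set of $y\in[0,\infty)^n$ for which $y\cdot q^{1-\alpha}$ has the same law under $w$ as $t^\alpha\cdot q^{1-\alpha}$. These variables are bounded, so $S$ is defined by equality of moments and is semialgebraic.

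Since $t$ lies in the model, the common law has essential supremum $1$. Hölder's inequality gives

$$y\cdot q^{1-\alpha}\le\Big(\sum_i y_i^{1/\alpha}\Big)^\alpha.$$

Hence $\sum_i y_i^{1/\alpha}\ge1$ on $S$. If $t'$ has the same razors as $t$, the argument of Lemma 2.1 shows that $(t')^\alpha\in S$, and this point attains the bound. Theorem 4.1 with $p=1/\alpha$ finishes the proof.

(b) Put $\vartheta_i=2\pi i/n$ and

$$q_i(s)=C^{-1}\big(2+\cos(s-\vartheta_i)\big)^k.$$

A trigonometric polynomial of degree less than $n$ has the same average over the $\vartheta_i$ as over the circle. So the normalizing constant $C$ is independent of $s$, and

$$\sum_i q_i(s)^\alpha q_i(v)^{1-\alpha}=\frac n{2\pi C}\int_0^{2\pi}\big(2+\cos(s-\vartheta)\big)^j\big(2+\cos(v-\vartheta)\big)^{k-j}\,d\vartheta$$

depends only on $s-v$. The curve is embedded, because $n\ge3$ and $q(s)^{1/k}$ traces a circle. Its Fisher information is constant, so Jeffreys prior is uniform in $s$. The razor is then independent of the point of the curve. $\Box$

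The quadrature in (b) is the device used to embed Euclidean spaces in finite-dimensional $\ell^p$ for even $p$ [10].

### 5.3 Countably Many Outcomes

We return to relative entropy and show that the alphabet must be finite. Call a finite positive measure $\nu$ on the unit disc *balanced* if

$$\int\zeta^l\,d\nu=\int|\zeta|^2\zeta^l\,d\nu=0\qquad(l\ge1).$$

Atomic measures satisfying the first family of conditions go back to Wolff [11]. We need both families.

**Lemma 5.1.** *There is a nonzero, purely atomic, balanced measure on $\{0<|\zeta|<1/2\}$.*

**Proof:** Fix radii $0<r_0<r_1<\dots<1/2$. We construct balanced measures $\nu_k+\gamma_k$, with $\nu_k$ finitely supported. The measure $\gamma_k$ will have mass at most $2^{-k}$ and lie on the circles of radii $r_{2k}$ and $r_{2k+1}$. Start with $\nu_0=0$ and the uniform probability measure $\gamma_0$ on the first circle.

Approximate $\gamma_k$ weakly by a finitely supported positive measure $\tilde\gamma$ with the same mass on the same circles. Let $a_l$ and $b_l$ be the integrals of $\zeta^l$ and $|\zeta|^2\zeta^l$ against $\gamma_k-\tilde\gamma$. They are bounded in modulus by $2r_{2k+1}^l$, and each tends to zero as the approximation improves.

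With $R=r_{2k+2}$ and $\hat R=r_{2k+3}$, solve

$$R^lc_l+\hat R^l\hat c_l=a_l,\qquad R^{l+2}c_l+\hat R^{l+2}\hat c_l=b_l.$$

Then $|c_l|+|\hat c_l|\le C_k(|a_l|+|b_l|)R^{-l}$, with $C_k$ depending only on the radii. Since $R>r_{2k+1}$, dominated convergence lets us arrange that $\sum_l(|c_l|+|\hat c_l|)\le2^{-k-2}$.

On the circle of radius $R$, give $\gamma_{k+1}$ the nonnegative density

$$2\sum_{l\ge1}\big(|c_l|+\operatorname{Re}(c_le^{-il\vartheta})\big)$$

with respect to $d\vartheta/2\pi$. Use the $\hat c_l$ in the same way on the circle of radius $\hat R$. Then $\gamma_{k+1}$ has mass at most $2^{-k-1}$, and its moments are $a_l$ and $b_l$. Setting $\nu_{k+1}=\nu_k+\tilde\gamma$ completes the step.

The $\nu_k$ increase to an atomic measure of mass between $1$ and $2$. It is balanced because $\gamma_k\to0$. $\Box$

**Theorem 5.3.** *On a countable alphabet there is a closed curve of distributions $q_s$, with uniformly bounded likelihood ratios, such that*

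$$D(q_s\|q_v)=\kappa\,(1-\cos(s-v))$$

*for some $\kappa>0$. Its Jeffreys prior is impartial.*

**Proof:** Take as letters the atoms of the measure $\nu$ in Lemma 5.1, and set

$$q_s(\zeta)=C^{-1}\nu(\{\zeta\})\,|1+\zeta e^{is}|^2,\qquad C=\int(1+|\zeta|^2)\,d\nu.$$

These are probability distributions because $\int\zeta\,d\nu=0$. Their ratios are bounded because $|\zeta|<1/2$. Multiply the uniformly convergent series

$$\ln|1+\zeta e^{iv}|^2=2\operatorname{Re}\sum_{l\ge1}\frac{(-1)^{l+1}}l\,\zeta^le^{ilv}$$

by $1+|\zeta|^2+\zeta e^{is}+\bar\zeta e^{-is}$ and integrate against $\nu$. Since $\nu$ is balanced, only $2\cos(s-v)\int|\zeta|^2d\nu$ survives. This gives the formula, with $\kappa=2C^{-1}\int|\zeta|^2d\nu$. The Fisher information is the constant $\kappa$, so Jeffreys prior is uniform in $s$ and is impartial. $\Box$

## 6 Consequences and Interpretations

### 6.1 Relation to Bayes Rule and Universal Coding

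The razor describes the typical behaviour of the Bayesian evidence, so it is natural to ask whether the expected log evidence also identifies the truth. In fact this holds for any successful method of learning.

Let $Q_N$ be strictly positive distributions on sequences of $N$ letters. Let $\hat q_N$ be estimators, based on $N$ letters, with values in the open simplex. By a *learning curve* we mean either the redundancy per letter or the risk:

$$f_N(t)=\frac1N D(t^N\|Q_N)\qquad\text{or}\qquad f_N(t)=E_t\,D(t\|\hat q_N).$$

**Theorem 6.1.** *Suppose that $f_N(t)\to0$ along an infinite set $\mathcal N$ of sample sizes. Then only finitely many $t'\in\Delta$ satisfy $f_N(t')=f_N(t)$ for all $N\in\mathcal N$.*

**Proof:** Each $f_N$ is nonnegative and equals $\sum_i t_i\ln t_i$ plus a polynomial. Let $S$ be the set of $t'\in\Delta$ for which $f_N(t')-f_N(t)$ is the same for all $N\in\mathcal N$. Differences of the $f_N$ are polynomials, so $S$ is semialgebraic. Fix $N_1\in\mathcal N$. For $t'\in S$,

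$$f_{N_1}(t')-f_{N_1}(t)=f_N(t')-f_N(t)\ge-f_N(t)\longrightarrow0.$$

So every $t'$ with the same learning curve as $t$ minimizes $f_{N_1}$ on $S$. Theorem 4.1 applies. $\Box$

For the Bayes mixture $Q_N=\int q^N\,w(dq)$ of a tame prior, Jensen's inequality gives

$$Nf_N(t)\le-\ln R_N(t)\le Nr-\ln w(B(t,r))\qquad(r>0).$$

Thus the hypothesis holds at every $t\in A$. The theorem has no analogue for squared error: the binomial estimator of Hodges and Lehmann [12] is consistent and has constant risk at every sample size.

### 6.2 Relation to Least Favourable Priors

A prior on a compact set $A\subset\Delta$ is *least favourable* at sample size $N$ if it maximizes the mutual information between the distribution and the sample. Write $C_N$ for the maximum. Clarke and Barron [13] showed that Jeffreys prior is asymptotically least favourable in regular models.

At finite $N$, convexity shows that *some* least favourable prior is finitely supported [14]. For one-parameter models, an analyticity argument going back to Smith [15] is used to show that all of them are, and Mattingly et al. [16] interpret this as a form of Occam's razor. With several parameters, analyticity alone leaves room for curves and surfaces in the support [17]. Theorem 4.1 excludes them.

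**Theorem 6.2.** *(a) Let $A\subset\Delta$ be compact and semialgebraic. For every $N$, all least favourable priors are supported on one finite subset of $A$.*

*(b) Let $A$ be any infinite compact set containing a strictly positive distribution. A least favourable prior can have support $A$ for only finitely many $N$.*

**Proof:** We use the standard characterization of capacity [18]. All least favourable priors have the same mixture $Q_N$. Moreover $D(t^N\|Q_N)\le C_N$ on $A$, with equality almost everywhere under each such prior.

Sequences with $Q_N(E)=0$ therefore have probability zero throughout $A$. So on $A$,

$$D(t^N\|Q_N)=N\sum_i t_i\ln t_i-\sum_{E:\,Q_N(E)>0}t^N(E)\ln Q_N(E).$$

In case (a), this function has finitely many maxima by Theorem 4.1.

In case (b), $Q_N$ is strictly positive. Full support and continuity give $D(t^N\|Q_N)=C_N$ throughout $A$. The empirical distribution is sufficient, so $C_N\le n\ln(N+1)$. If full support occurred for infinitely many $N$, Theorem 6.1 would make $A$ finite. $\Box$

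Part (a) covers the full multinomial family, closures of hierarchical log-linear models, latent class models, and discrete Bayesian networks with hidden variables.

### 6.3 A Thermodynamic Reading

In [1] the razor is a partition function with inverse temperature $N$ and energy $D(t\|q)$. Theorem 5.1 says that the density of states of this system fixes the truth up to finitely many choices.

Theorem 4.1 has a physical meaning of its own. A mean-field system with finitely many states per site and polynomial energy has free energy proportional to $\sum_i t_i\ln t_i+\beta P(t)$. At every positive temperature it has finitely many stable or metastable phases. No tuning of the interactions can produce a continuous family of them.

### 6.4 Earlier Work on Uniform Measures

Jeffreys prior has also been obtained as a limit of uniform distributions on Hellinger packings [19]. Like the construction in [1], that result concerns vanishing radii, and it is consistent with ours.

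Exact constancy of the integral (1), with Jeffreys measure left unnormalized, arises in the work of Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski [3] on horizon-independent prediction. Among one-parameter exponential families it singles out the Gaussian, gamma and Tweedie $3/2$ families, up to transformations. Their argument uses a differential equation for the variance function, and is related to the classification of exact saddlepoint approximations [20]. On finite alphabets, Theorem 5.1 allows any dimension, any shape and any tame prior, and it bounds every class of indistinguishable razors within the model.

In Euclidean space, measures that give equal mass to equal balls centred on their support were studied by Kirchheim and Preiss [4]. The use of moments in Section 3 to obtain polynomial equations is adapted from their work. In their setting the equations have many solutions of positive dimension, such as spheres. The combination of o-minimality with functional transcendence is familiar from Diophantine geometry [21]. We have not found Theorem 4.1 in the literature. The ingredients added here are the relation (6) and the use of positivity to rule it out.

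## 7 Conclusion

We asked whether the translation invariance from which Jeffreys prior is derived can hold at all resolutions at once. For tame priors on a finite alphabet, it can hold only when the model is finite. In every such model the razor, and the learning curve of any consistent method, determine the true distribution up to finitely many possibilities. This rigidity comes from the transcendence of the logarithm. It persists for Rényi divergences of irrational order, and it fails for rational orders and for countable alphabets.

Two questions are left open. We do not know whether tameness can be dropped from Theorem 5.1. Nor do we know whether, for analytic models, the coefficients of the $1/N$ expansion of the razor already determine the truth up to a finite ambiguity, since our proof uses the exact razor.

## References

[1] V. Balasubramanian, A geometric formulation of Occam's razor for inference of parametric distributions, arXiv:adap-org/9601001 (1996).

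[2] J. Ax, On Schanuel's conjectures, *Ann. of Math.* 93 (1971).

[3] P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati and W. Kotłowski, Horizon-independent optimal prediction with log-loss in exponential families, *Proc. COLT* (2013).

[4] B. Kirchheim and D. Preiss, Uniformly distributed measures in Euclidean spaces, *Math. Scand.* 90 (2002).

[5] A. J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, *J. Amer. Math. Soc.* 9 (1996).

[6] L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.* 85 (1994).

[7] M. Rosenlicht, On Liouville's theory of elementary functions, *Pacific J. Math.* 65 (1976).

[8] E. D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, *J. Nonlinear Sci.* 12 (2002).

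[9] D. Haussler and M. Opper, Mutual information, metric entropy and cumulative relative entropy risk, *Ann. Statist.* 25 (1997).

[10] Yu. I. Lyubich and L. N. Vaserstein, Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs, *Geom. Dedicata* 47 (1993).

[11] J. Wolff, Sur les séries $\sum A_k/(z-\alpha_k)$, *C. R. Acad. Sci. Paris* 173 (1921).

[12] J. L. Hodges and E. L. Lehmann, Some problems in minimax point estimation, *Ann. Math. Statist.* 21 (1950).

[13] B. S. Clarke and A. R. Barron, Jeffreys' prior is asymptotically least favorable under entropy risk, *J. Statist. Plann. Inference* 41 (1994).

[14] H. S. Witsenhausen, Some aspects of convexity useful in information theory, *IEEE Trans. Inform. Theory* 26 (1980).

[15] J. G. Smith, The information capacity of amplitude- and variance-constrained scalar Gaussian channels, *Inform. Control* 18 (1971).

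[16] H. H. Mattingly, M. K. Transtrum, M. C. Abbott and B. B. Machta, Maximizing the information learned from finite data selects a simple model, *Proc. Natl. Acad. Sci. USA* 115 (2018).

[17] T. H. Chan, S. Hranilovic and F. R. Kschischang, Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs, *IEEE Trans. Inform. Theory* 51 (2005).

[18] J. H. B. Kemperman, On the Shannon capacity of an arbitrary channel, *Indag. Math.* 36 (1974).

[19] S. Ghosal, J. K. Ghosh and R. V. Ramamoorthi, Non-informative priors via sieves and packing numbers, in *Advances in Statistical Decision Theory and Applications*, Birkhäuser (1997).

[20] P. Blæsild and J. L. Jensen, Saddlepoint formulas for reproductive exponential models, *Scand. J. Statist.* 12 (1985).

[21] J. Pila and U. Zannier, Rational points in periodic analytic sets and the Manin–Mumford conjecture, *Rend. Lincei Mat. Appl.* 19 (2008).
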